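# Positivity and Stability in Place of Sparsity: Convex Identification of Large Hawkes Networks with Bounded Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hawkes network with $d$ event streams has $d^2$ unknown impulse responses, and its stability condition is not convex. Existing guarantees for recovering large networks rely on sparsity or similar structure. We show that positivity and stability can take its place. We consider stationary linear networks whose background rates are bounded below and whose mean rates, impulse responses and row-summed first moments are bounded above. No sparsity, smoothness, finite support or Gram matrix condition is imposed. We construct a convex estimator, a semidefinite program in the Laguerre basis, that always returns a positive and stable network. From a record of length $T$, it recovers the closed-loop response between every pair of streams, integrated over any unit interval of lags, with error $O(\sqrt{\log(dT)/T})$. This rate is minimax optimal, and a record of length $O(\log d)$ suffices for any fixed accuracy. The impulse responses themselves obey the same bound multiplied by one plus the out-strength of the source. At least the square root of that factor is unavoidable in large networks.

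## I. Introduction

Hawkes networks describe how events in one stream trigger events in others. In neural, financial and social data the number of streams $d$ is often large relative to the record length $T$. A fitted model must also have non-negative impulse responses and be stable before it can be used to predict the effect of an intervention.

For one stream, Rong and Nair [1] enforce both requirements exactly. They expand the Hawkes impulse response (HIR) in the orthonormal Laguerre basis, express positivity by sums of squares, and solve a least-squares (LS) problem by semidefinite programming (SDP). They leave networks and the statistical theory to future work. Two obstacles arise there. Stability becomes a non-convex spectral radius constraint, and the number of unknowns can far exceed the number of observed events.

Nonparametric theory for a fixed number of streams is well developed [5]–[7]. For penalized LS, the fast rates in [8], [9] use sparsity or low rank, together with a condition on the Gram matrix. Chen, Witten and Shojaie [10] use positivity to screen for a superset of the edges. Mossel and Sridhar [11] recover bounded-degree graphs from records of polylogarithmic length, even without stationarity. Linkerhägner et al. [12] reach length $O(\log d)$ for sparse, weakly coupled networks with a known exponential decay.

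This paper removes the structural assumptions in the stationary case. The starting point is that the vector of mean rates is a linear Lyapunov vector for the network, and it can be estimated directly. One linear inequality per stream then guarantees stability and also limits the total excitation that the stream can receive. Under the uniform bounds A1 and A2 below, we obtain three results.

1. A convex program, with no penalty parameter, returns a positive and stable network for every record.
2. The fitted network recovers all closed-loop responses over unit lag intervals at the rate $\sqrt{\log(dT)/T}$. It does the same for the HIRs leaving any stream of bounded out-strength, and for joint cumulants of every fixed order. The model order must be large enough, but increasing it does not worsen the bounds.
3. This rate is optimal. The restriction on out-strength is needed for the HIRs, although it is not needed for the closed-loop responses.

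The estimator minimizes the largest residual of the LS normal equations, rather than the LS cost. These are the Wiener–Hopf equations used by Bacry and Muzy [5]. Controlling their largest residual follows the Dantzig selector [13]. The closest method is its version for finite-order autoregressions by Han, Lu and Liu [14], whose entrywise bound involves the $\ell_1$ norm of the inverse covariance. We also borrow residual tests over intervals [15] and block medians [16]. The regularizing effect of sign constraints is known in regression [17]. The new ingredients are an inverse bound and a deviation bound that involve neither the dimension nor the out-strengths, and an objective that secures a stability margin without knowing it.

Section II introduces the networks and the model classes. Section III studies the normal equations. Section IV gives the estimator and its guarantees, Section V gives lower bounds, and Section VI concludes. All proofs are in the Appendix.

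## II. Preliminaries

For an integrable function $f$ and a set $I$, write $f[I]=\int_I f(t)\,dt$. The length of an interval is $|I|$. Matrix convolution is denoted by $*$, and its unit by $\delta$.

### A. Hawkes Networks

The counting processes $N_1,\dots,N_d$ have intensities
$$\lambda_i(t)=c_i+\sum_{j=1}^d\int_{-\infty}^{t-}\phi_{ij}(t-u)\,dN_j(u),\tag{2.1}$$
with causal HIRs $\phi_{ij}\ge0$. Put $\Phi=(\phi_{ij})$ and $\Gamma_{ij}=\int\phi_{ij}$. The network is *stable* if the spectral radius satisfies $\rho(\Gamma)<1$. It then has a unique stationary version with finite mean rates [4], and these satisfy $\Lambda=c+\Gamma\Lambda$.

The *closed-loop response* is
$$\Psi=(\psi_{ij})=\sum_{r\ge1}\Phi^{*r}.$$
Thus $\psi_{ij}[I]$ is the expected number of extra events in stream $i$, at lags in $I$, caused by inserting one event in stream $j$. The measure $G=\delta+\Psi$ is the convolution inverse of $\delta-\Phi$.

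Write $\tilde G(t)=G(-t)^\top$ and $D=\operatorname{diag}(\Lambda)$. The covariance measure of the increments is [2], [5]
$$S=G*D\tilde G=D\delta+s(\tau)\,d\tau,\tag{2.2}$$
where $s=(s_{ij})$ is the covariance density and $s_{ij}(-\tau)=s_{ji}(\tau)$.

Fix $\kappa\ge2$. Our assumptions are versions of those in [1], made uniform over the streams.

**A1** *Stationarity and rates.* The network is stable and stationary, and is observed on $(0,T]$. For all $i$, $c_i\ge1/\kappa$ and $\Lambda_i\le\kappa$.

**A2** *HIR bounds.* For all $i,j$, $\phi_{ij}\le\kappa$ and $\sum_k\int t\,\phi_{ik}(t)\,dt\le\kappa$.

Throughout, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

With $\gamma=1-\kappa^{-2}$, A1 gives $\Gamma\Lambda\le\gamma\Lambda$. Hence
$$\sum_j(\Gamma^r)_{ij}\le\kappa^2\gamma^r,\qquad r\ge0.\tag{2.3}$$
So A1 includes a stability margin and bounds the row sums of $\Gamma$. This bound is what replaces sparsity. All $d^2$ HIRs may be nonzero.

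The *out-strength* of stream $j$ is the column sum $K_j=\sum_i\Gamma_{ij}$. It may be of order $d$. By (2.3), however, at most a fraction $\kappa^2/K$ of the streams have $K_j>K$.

**Lemma 1.** Under A1 and A2, for all $i,j$,
$$\psi_{ij}\le C,\qquad \sum_k\int(1+t)\psi_{ik}(t)\,dt\le C,$$
$$0\le s_{ij}\le C,\qquad \int(1+|\tau|)s_{ij}(\tau)\,d\tau\le C.$$

### B. Model Cones

A *model cone* $\mathcal K$ is a closed convex cone of non-negative functions in a finite-dimensional subspace of $L^1[0,\infty)$. The main example is the orthonormal Hawkes–Laguerre (ON-HL) cone of order $P$,
$$\mathcal K_P=\{e^{-\beta t}a(t):\ a\text{ a polynomial},\ \deg a<P,\ a\ge0\text{ on }[0,\infty)\}.$$
It has an exact semidefinite description [1, Theorem 3].

For an integer $L\ge2$, define the *cells* $J_m=(m/L,(m+1)/L]$, $m\in\mathbb Z$. A *grid interval* is a finite union of consecutive cells. We say that $\mathcal K$ has *resolution* $L$ if, for each $0\le m<L^2$, it contains a probability density $q_m$ with $q_m[J_m]\ge1-1/L$. The non-negative step functions on these cells are an immediate example.

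**Lemma 2.** $\mathcal K_P$ has resolution $L$ whenever $P\ge40(\beta+\beta^{-1})L^4$.

The exact positivity constraint of [1] matters here. Probability mixtures of Erlang densities with rate $\beta$ are bounded by $\beta$. They therefore cannot have resolution $L>\beta+1$ at any order.

## III. Normal Equations for Large Networks

### A. A Dimension-Free Inverse Bound

Let $f=(f_1,\dots,f_d)$ be a candidate for row $i$ of $\Phi$. Its population residual on $I\subset(0,\infty)$ is
$$R_{ij}(I;f)=s_{ij}[I]-\Lambda_jf_j[I]-\sum_k\int f_k(u)\,s_{kj}[I-u]\,du.\tag{3.1}$$
The true row has zero residual, because $(\delta-\Phi)*S=D\tilde G$ vanishes on $(0,\infty)$.

For one stream, [1, Theorem 1] controls the inverse of these equations through the eigenvalues of the Gram matrix. In a network, one stream that drives many others can make that matrix nearly singular. The next lemma identifies the combination of errors that remains controlled.

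**Lemma 3.** Assume A1. Let $\Phi'$ be a matrix of integrable causal functions, with rows $\Phi'_i$. Suppose that $v$ is non-decreasing and that
$$|R_{ij}(I;\Phi'_i)|\le v(|I|)$$
for all $i,j$ and all bounded intervals $I\subset(0,\infty)$. Then $U=(\Phi'-\Phi)*G$ satisfies
$$|U_{ij}[I]|\le\kappa(1+\kappa^2)\,v(|I|)$$
for all $i,j$ and all bounded intervals $I\subset\mathbb R$.

### B. Empirical Rates and Covariances

Let $T\ge2$, choose a failure probability $p\in(0,1/2]$, and set
$$n=\lceil\log(dT/p)\rceil,\qquad L=\lfloor T/n\rfloor,\qquad w(x)=\sqrt{x/L}+1/L.\tag{3.2}$$
We assume $L\ge2$. Divide $(0,nL]$ into $n$ consecutive blocks of length $L$. For a block $B$ and a grid interval $I\subset(0,L]$, put $\hat\Lambda_i^B=N_i(B)/L$ and
$$\hat s^B_{ij}[I]=\frac1L\iint_{B^2}\mathbf 1_{t-t'\in I}\,\big(dN_i(t)-\hat\Lambda_i^Bdt\big)\big(dN_j(t')-\hat\Lambda_j^Bdt'\big).$$

A burst of events has a quadratic effect on these statistics, so we combine the blocks by medians:
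$$\hat\Lambda_i=\max\{1/L,\ \operatorname{med}_B\hat\Lambda_i^B\},\qquad \hat s_{ij}[I]=\operatorname{med}_B\hat s_{ij}^B[I].$$
For a general grid interval, set
$$\hat s_{ij}[(a,b]]=\hat s_{ij}[(a,b]\cap(0,L]]+\hat s_{ji}[(-b,-a]\cap(0,L]],$$
where an empty set contributes zero. We never need $\hat s$ to be additive in the interval.

**Lemma 4.** Under A1 and A2, with probability at least $1-p$,
$$|\hat\Lambda_i-\Lambda_i|\le C/\sqrt L,\qquad|\hat s_{ij}[I]-s_{ij}[I]|\le Cw(|I|)\tag{3.3}$$
for all $i,j$ and all grid intervals $I$.

## IV. Positive and Stable Identification of Networks

For a candidate row $f\in\mathcal K^d$, define its background rate, tail mass and empirical residual by
$$\hat c_i(f)=\hat\Lambda_i-\sum_j\hat\Lambda_j\int f_j,\qquad \operatorname{tail}(f)=\sum_jf_j[(L,\infty)],$$
$$\hat R_{ij}(I;f)=\hat s_{ij}[I]-\mathcal A_{j,I}(f),$$
where
$$\mathcal A_{j,I}(f)=\hat\Lambda_jf_j[I]+\sum_k\sum_{m=0}^{L^2-1}f_k[J_m]\,\hat s_{kj}[I-m/L].$$
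With $I$ ranging over the grid intervals in $(0,2L]$, let
$$e_i(f)=\max\Big\{L\operatorname{tail}(f),\ \max_{j,I}\frac{|\hat R_{ij}(I;f)|}{w(|I|)}\Big\}.$$
Row $i$ of the estimator is any solution of
$$\hat\Phi_i\in\operatorname*{arg\,min}_{f\in\mathcal K^d,\ \hat c_i(f)>0}\ \frac{1+e_i(f)}{\hat c_i(f)},\tag{4.1}$$
and its background rate is $\hat c_i=\hat c_i(\hat\Phi_i)$. The denominator keeps the fit away from instability. The value of $\kappa$ is not used.

The Charnes–Cooper substitution [18] $z=1/\hat c_i(f)$, $g=zf$ turns (4.1) into
$$\begin{aligned}\min_{y,z\in\mathbb R,\ g\in\mathcal K^d}\quad&y+z\\ \text{subject to}\quad&z\hat\Lambda_i-\textstyle\sum_j\hat\Lambda_j\int g_j=1,\\&L\operatorname{tail}(g)\le y,\\&|z\hat s_{ij}[I]-\mathcal A_{j,I}(g)|\le y\,w(|I|)\quad\text{for all }j,I.\end{aligned}\tag{4.2}$$
This is an SDP for the ON-HL cone and a linear program for step functions. Apart from the cone constraints, it has $O(dL^4)$ linear constraints. The $d$ rows are solved separately.

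In [1], stability implies a positive background rate. Here the implication is used in the other direction: positive background rates imply stability. The constraint excludes no stable model in $\mathcal K^{d\times d}$ that has positive background rates and mean rates $\hat\Lambda$.

**A3** *Model cone.* Either $\mathcal K$ has resolution $L$, or it contains every $\phi_{ij}$.

By Lemma 2, the first alternative can always be arranged without knowledge of the network.

**Theorem 1.**

(a) For every record, (4.1) has a solution. The fitted network has non-negative HIRs and positive background rates, is stable, and has mean rates $\hat\Lambda$.

(b) There are constants $C$ and $L_0$, depending only on $\kappa$, such that the following holds under A1–A3 when $L\ge L_0$. Let $\hat\Psi$ be the closed-loop response of the fitted network. With probability at least $1-p$, simultaneously for all $i,j$ and all bounded intervals $I$,
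$$\big|\hat\psi_{ij}[I]-\psi_{ij}[I]\big|\le C\Big(\sqrt{\frac{|I|\log(dT/p)}{T}}+\frac{\log(dT/p)}{T}\Big),\tag{4.3}$$
$$\big|\hat\phi_{ij}[I]-\phi_{ij}[I]\big|\le C(1+K_j)\Big(\sqrt{\frac{|I|\log(dT/p)}{T}}+\frac{\log(dT/p)}{T}\Big).\tag{4.4}$$

The constants do not depend on the model cone. In particular, the bounds do not deteriorate when the Laguerre order is larger than necessary.

Although the fit uses only first- and second-order statistics, it also reproduces those of higher order, whatever the out-strengths.

**Theorem 2.** Under the conditions of Theorem 1(b), the following holds on the same event. For any $r\ge1$, any streams $i_1,\dots,i_r$ and any intervals $I_1,\dots,I_r$ of length at most one, the joint cumulants of
$$N_{i_1}(I_1),\dots,N_{i_r}(I_r)$$
in the fitted and the true stationary networks differ by at most $(Cr)^r/\sqrt L$.

Because Theorem 1 covers all intervals at once, a single fit serves several estimation problems.

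**Corollary 1.** Under the conditions of Theorem 1(b), the following hold on the same event.

(a) *Pointwise recovery.* Suppose $\phi_{ij}$ has $\sigma$-Hölder norm at most $\kappa$ on $[t,t+1]$. Then a weighted local average of $\hat\phi_{ij}$ with bandwidth $L^{-1/(2\sigma+1)}$ estimates $\phi_{ij}(t)$ within
$$C_\sigma(1+K_j)L^{-\sigma/(2\sigma+1)},$$
where $C_\sigma$ depends only on $\kappa$ and $\sigma$. No other HIR needs to be smooth.

(b) *Branching matrix.* For all $i,j$,
$$\big|\hat\phi_{ij}[(0,L^{1/3}]]-\Gamma_{ij}\big|\le C(1+K_j)L^{-1/3}.$$

(c) *Exponential HIRs.* Suppose every HIR has the form $\phi_{ij}(t)=a_{ij}e^{-\beta_{ij}t}$, with unknown $0<\beta_{ij}\le\kappa$. Then, regardless of the out-strengths,
$$\big|L^{1/3}\hat\psi_{ij}[(0,L^{-1/3}]]-a_{ij}\big|\le CL^{-1/3}.$$

If the nonzero $a_{ij}$ exceed a known fixed level, thresholding in (c) recovers the graph from a record of length $O(\log d)$. This is the order obtained in [12], now without weak coupling or known decay rates. Part (b) gives the corresponding conclusion for general HIRs when the out-strengths are bounded.

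## V. Lower Bounds

The following bounds apply to every estimator, whether or not it is positive, stable or efficiently computable.

**Theorem 3.** Fix $\kappa\ge2$.

(a) Let $d,T\ge2$ and $\log(dT)/T\le x\le1$. For every estimator there is a network satisfying A1 and A2, with $\Psi=\Phi$ and all $K_j\le1$, such that with probability at least $1/2$,
$$\max_{i,j}\sup_{|I|=x}\big|\hat\psi_{ij}[I]-\psi_{ij}[I]\big|\ge\frac1{64}\sqrt{\frac{x\log(dT)}T}.$$

(b) Let $m\ge1$ be an integer and $d\ge\max\{32,2m+2\}$. For every estimator there is a network satisfying A1 and A2, with $K_1\le m+1$, such that with probability at least $1/2$,
$$\max_i\big|\hat\phi_{i1}[(0,2]]-\phi_{i1}[(0,2]]\big|\ge\frac18\min\Big\{1,\sqrt{\frac{m\log d}T}\Big\}.$$

For fixed $p$, part (a) matches (4.3) throughout the stated range of interval lengths. It also matches (4.4) for bounded out-strengths.

Part (b) separates the two identification problems. Once a stream has out-strength of order $T/\log d$, its direct effects cannot in general be distinguished from effects relayed through many other streams. Its total effects are still recovered at the optimal rate.

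## VI. Conclusions and Future Work

Under uniform bounds on rates and HIRs, large stationary Hawkes networks can be identified without sparsity. A convex program returns a positive and stable model whose closed-loop responses attain the minimax rate. The same holds for the HIRs of sources with bounded out-strength.

The optimal dependence of the HIR error on out-strength remains open between $\sqrt{K_j}$ and $K_j$. The analysis uses the stability margin contained in A1, and it makes no claim about the accuracy of individual background rates. The constants and the sufficient order in Lemma 2 have not been optimized, and the estimator has not been tested numerically.

## Appendix: Proofs

*Proof of Lemma 1.* By (2.3) and A2, for $r\ge1$,
$$(\Phi^{*r})_{ij}\le\kappa^3\gamma^{r-1},\qquad\sum_j\int t\,(\Phi^{*r})_{ij}(t)\,dt\le r\kappa^5\gamma^{r-1}.\tag{A.1}$$
For the first bound, estimate the last convolution factor by $\kappa$. For the second, split $t$ into the sum of the $r$ delays. Summing (2.3) and (A.1) over $r$ proves the claims on $\psi$. Expanding (2.2) gives
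$$s_{ij}(\tau)=\Lambda_j\psi_{ij}(\tau)+\Lambda_i\psi_{ji}(-\tau)+\sum_k\Lambda_k\int\psi_{ik}(\tau+u)\psi_{jk}(u)\,du.$$
The sum over $k$ runs along rows of $\Psi$, so the claims on $s$ follow. $\square$

*Proof of Lemma 2.* Let $\ell_k$ be the standard Laguerre polynomials. The functions $y_k(t)=\sqrt\beta e^{-\beta t/2}\ell_k(\beta t)$ form an orthonormal basis of $L^2[0,\infty)$ and satisfy [19]
$$-\beta^{-1}(ty_k')'+\tfrac{\beta t}4y_k=(k+\tfrac12)y_k.$$
Let $b(t)=\sqrt{2L}\sin(\pi(Lt-m))\mathbf 1_{J_m}(t)$. It has unit norm; denote its coefficients by $b_k$. Bessel's inequality for the energy form gives
$$\sum_k(k+\tfrac12)b_k^2\le\int\Big(\frac t\beta b'^2+\frac{\beta t}4b^2\Big)dt\le10(\beta+\beta^{-1})L^3.$$
Let $\bar b$ be the projection of $b$ onto the first $\lceil P/2\rceil$ basis functions. Then $\|b-\bar b\|_2^2\le1/(2L)$. The density $q_m=\bar b^2/\|\bar b\|_2^2$ belongs to $\mathcal K_P$. Its mass outside $J_m$ is at most $\|b-\bar b\|_2^2/\|\bar b\|_2^2\le1/L$. $\square$

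*Proof of Lemma 3.* Put $\Delta=\Phi'-\Phi$. Since the true rows have zero residual, $(\Delta*S)_{ik}=-R_{ik}(\cdot\,;\Phi_i')$ on $(0,\infty)$. By (2.2), $\Delta*S*(\delta-\tilde\Phi)=UD$. Evaluating on $I\subset(0,\infty)$ gives
$$\Lambda_jU_{ij}[I]=-R_{ij}(I;\Phi_i')+\sum_k\int_0^\infty R_{ik}(I+u;\Phi_i')\,\phi_{jk}(u)\,du.$$
Every shifted interval stays in $(0,\infty)$, and the sum runs along row $j$ of $\Phi$. The bound follows from (2.3) and $\Lambda_j\ge1/\kappa$. Since $U$ is a causal function, a general interval may be replaced by its intersection with $(0,\infty)$. $\square$

*Proof of Lemma 4.* We use the cluster representation [3]. Roots of type $k$ arrive at rate $c_k$. An event of type $l$ at time $t$ has Poisson offspring of type $k$ with intensity $\phi_{kl}(\cdot-t)$. The resulting clusters $\omega=(\omega_1,\dots,\omega_d)$ form a Poisson process, whose intensity measure we denote by $\nu$. By Campbell's formula,
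$$\Sigma_{ij}:=\int\omega_i\otimes\omega_j\,d\nu$$
is the covariance measure of $N_i$ and $N_j$ on $\mathbb R^2$. It has density $s_{ij}(t-t')$, plus a diagonal part of rate $\Lambda_i$ when $i=j$. Young's inequality and Lemma 1 give
$$\int\Big(\int f\,d\omega_i\Big)^2d\nu\le C\|f\|_2^2.\tag{A.2}$$
Fix $i,j$. Call an event *marked* if its type is $i$ or $j$, and let $|\omega|$ be the number of marked events in a cluster.

**Step 1: exponential tilting.** Put $\zeta=-\frac12\log\gamma$ and $\theta=(1-\sqrt\gamma)\zeta/(2\kappa^2)$. Let $e^{u_k}$ be the expectation of $e^{\theta|\omega|}$ for a cluster with a root of type $k$. Counting one generation at a time shows that $u$ is the increasing limit, from zero, of the iteration
$$u_k\leftarrow\theta\mathbf 1_{k\in\{i,j\}}+\sum_l\Gamma_{lk}(e^{u_l}-1).$$
Suppose an iterate satisfies $\sum_k\Lambda_ku_k\le\zeta/\kappa$. Then $u_l\le\zeta$, so $e^{u_l}-1\le\gamma^{-1/2}u_l$. Since $\Gamma\Lambda\le\gamma\Lambda$, the next iterate has weighted sum at most
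$$2\kappa\theta+\sqrt\gamma\,\zeta/\kappa=\zeta/\kappa.$$
By induction, $e^{u_k}\le\gamma^{-1/2}$ for every $k$.

Tilting a Poisson process by a product over its points multiplies its intensity by the corresponding factor. Apply this to the subclusters generated by the children of each event. It follows that $e^{\theta|\omega|}\nu(d\omega)$ is the cluster measure of the Hawkes network with background rates $e^{u_k}c_k$ and HIRs $e^{u_k}\phi_{kl}$.

The $r$-fold convolution of these HIRs is at most $\gamma^{-r/2}\Phi^{*r}$. The series formed from (2.3) and (A.1) therefore still converge. Thus the tilted network has mean rates at most $C$ and satisfies the conclusions of Lemma 1. Denote its covariance measures by $\Sigma^\theta_{kl}$ and their densities by $s^\theta_{kl}$.

**Step 2: clusters that join blocks.** Extend the blocks to a partition of $\mathbb R$ into intervals of length $L$. Call a cluster *crossing* if it has marked events in more than one of them. Let $\mathcal X_B$ be the set of crossing clusters with a marked event in $B$. Then
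$$\int_{\mathcal X_B}e^{\theta|\omega|}d\nu\le\sum_{k,l\in\{i,j\}}\Sigma^\theta_{kl}(B\times B^c)\le\sum_{k,l\in\{i,j\}}\int|\tau|s^\theta_{kl}(\tau)\,d\tau\le C.\tag{A.3}$$
Let $W$ count the marked events of crossing clusters in $(0,nL]$. The Poisson exponential formula and (A.3) give $\log \mathrm E\,e^{\theta W}\le Cn$. Hence $W\le C_1n$ outside an event of probability $e^{-8n}$, for some $C_1=C_1(\kappa)$.

Call a block *quiet* if it contains at most $4C_1$ of these events. When $W\le C_1n$, at most $n/4$ blocks are not quiet.

Condition on all crossing clusters. The statistics of distinct blocks are then independent, because they depend on disjoint parts of the Poisson process of clusters.

**Step 3: one quiet block.** On a quiet block $B$, write
$$dN_k=\Lambda_k\,dt+dX_k+dY_k,\qquad k\in\{i,j\}.$$
Here $X_k$ and $Y_k$ are the contributions of the non-crossing and crossing clusters, each minus its unconditional mean. Under the conditioning, $Y_k$ is fixed. By quietness and (A.3), its total variation on $B$ is at most $C$.

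Fix a grid interval $I\subset(0,L]$ of length $x$. Let $F(t,t')=\mathbf 1_{t-t'\in I}$ on $B^2$. Let $H$ be $F$ minus its average in each variable, plus its overall average. Then
$$|H-F|\le2x/L,\qquad|H|\le3,\qquad\|H\|_{L^2(B^2)}^2\le xL,$$
and every one-variable section of $H$ has squared $L^2$ norm at most $10x$. Moving the centering from the measures to the kernel gives
$$L\hat s^B_{ij}[I]=\langle H,(X_i+Y_i)\otimes(X_j+Y_j)\rangle.$$
The term containing both $Y$'s is bounded by $C$. By (A.2) and Minkowski's inequality, each mixed term has root mean square at most $C\sqrt x$.

It remains to treat $Q=\langle H,X_i\otimes X_j\rangle$. Put $h(\omega,\omega')=\langle H,\omega_i\otimes\omega_j'\rangle$. The mean of $Q$ is the integral of $h(\omega,\omega)$ over non-crossing clusters. By (A.3), it differs from $\langle H,\Sigma_{ij}\rangle$ by at most $C$. Also,
$$\langle F,\Sigma_{ij}\rangle=\int_I(L-\tau)s_{ij}(\tau)\,d\tau,\qquad|\langle H-F,\Sigma_{ij}\rangle|\le Cx,$$
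where the second bound uses $\Sigma_{ij}(B^2)\le CL$. Thus $|\mathrm EQ-Ls_{ij}[I]|\le C(1+x)$.

The variable $Q-\mathrm EQ$ is the sum of the double compensated Poisson integral of $h$ and the single compensated integral of $h(\omega,\omega)$. The Poisson isometry [20, Ch. 12] gives
$$\operatorname{Var}Q\le2\iint h^2\,d\nu\,d\nu+\int h(\omega,\omega)^2\,d\nu.$$
Applying (A.2) twice bounds the first term by $CxL$. For the second, use $|h(\omega,\omega)|\le3|\omega|^2\le Ce^{\theta|\omega|}$ and Step 1:
$$\int h(\omega,\omega)^2d\nu\le C\langle F+2x/L,\Sigma_{ij}^\theta\rangle_{B^2}\le CxL.$$

Since $x\le L$, the conditional root mean square error of $\hat s_{ij}^B[I]$ is at most $Cw(x)$. Likewise, $L(\hat\Lambda_i^B-\Lambda_i)=X_i(B)+Y_i(B)$, so that of $\hat\Lambda_i^B$ is at most $C/\sqrt L$.

**Step 4: medians.** By Chebyshev's inequality, we may enlarge $C$ so that each quiet block exceeds its error bound with conditional probability at most $e^{-36}$. If $W\le C_1n$ and a median exceeds the bound, then at least $n/4$ quiet blocks do. This has probability at most $2^ne^{-9n}\le e^{-8n}$.

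There are at most $2d^2L^4$ medians. The total failure probability is therefore at most $4d^2L^4e^{-8n}\le p$. The floor in $\hat\Lambda_i$ adds at most $1/L$ to its error. The extension to general grid intervals follows from $\int_{|\tau|>L}s_{ij}\le C/L$. $\square$

*Proof of Theorem 1.* (a) The row $f=0$ is feasible. In (4.2), $y\ge0$ and $z\ge1/\hat\Lambda_i$. A bound on $y+z$ bounds every $\|g_j\|_1$, so sublevel sets are compact and the minimum is attained.

The fitted branching matrix is non-negative and satisfies $\hat\Gamma\hat\Lambda=\hat\Lambda-\hat c<\hat\Lambda$ with $\hat\Lambda>0$. It is a strict contraction in the maximum norm weighted by $\hat\Lambda$. Hence $\rho(\hat\Gamma)<1$, and the mean rates are $\hat\Lambda$.

(b) Work on the event (3.3). For $L_0$ large enough, $1/(2\kappa)\le\hat\Lambda_i\le2\kappa$. Every feasible row then has $\sum_k\int f_k\le4\kappa^2$.

**Step 1: empirical and population residuals.** By Lemma 1, the function $u\mapsto s_{kj}[I-u]$ is bounded by $C$ and is $C$-Lipschitz. Together with (3.3), this gives
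$$|\hat R_{ij}(I;f)-R_{ij}(I;f)|\le C\big(w(|I|)+\operatorname{tail}(f)+f_j[I]/\sqrt L\big)\tag{A.4}$$
for every feasible $f$ and every grid interval $I\subset(0,2L]$.

**Step 2: a comparison row.** If $\mathcal K$ contains the true HIRs, take $f^\circ=\Phi_i$. Otherwise take
$$f_k^\circ=\sum_{m=0}^{L^2-1}\phi_{ik}[J_m]\,q_m.$$
In either case $\int f_k^\circ\le\Gamma_{ik}$. Thus, for $L_0$ large enough,
$$\hat c_i(f^\circ)\ge c_i-C/\sqrt L\ge1/(2\kappa).$$

Let $\chi_k$ be functions bounded by one, with oscillation at most $1/L$ on each cell in $(0,L]$. In the second case, $|\int\chi_kq_m-\chi_k(u)|\le3/L$ for $u\in J_m$. So in both cases
$$\sum_k\Big|\int\chi_k(f_k^\circ-\phi_{ik})\Big|\le\frac{3\kappa^2}L+\operatorname{tail}(\Phi_i)\le\frac CL.$$
Apply this to $\mathbf 1_{(L,\infty)}$, to $\mathbf 1_I$ and to $s_{kj}[I-\cdot\,]/C$. Using $\phi_{ij}[I]\le\min\{\kappa|I|,\kappa^2\}$, we obtain
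$$\operatorname{tail}(f^\circ)\le C/L,\qquad f_j^\circ[I]\le C\big(\sqrt{|I|}+1/L\big),\qquad|R_{ij}(I;f^\circ)|\le C/L.$$
Now (A.4) gives $e_i(f^\circ)\le C$, so the minimum in (4.1) is at most $C$. Since $\hat c_i\le2\kappa$,
$$e_i(\hat\Phi_i)\le C,\qquad\hat c_i\ge1/C.\tag{A.5}$$
Put $\hat G=\delta+\hat\Psi$. The identity $\sum_k\hat G_{ik}(\mathbb R)\,\hat c_k=\hat\Lambda_i$ now yields
$$\sum_k\hat G_{ik}(\mathbb R)\le C.\tag{A.6}$$

**Step 3: the residual of the estimator.** Let $I\subset(0,2L]$ be a grid interval. Since $s\ge0$, (3.3) gives $\hat s_{kj}[I-m/L]\ge-Cw(|I|)$. The definition of $\hat R$, the positivity of $\hat\Phi$ and (A.5) then imply
$$\hat\phi_{ij}[I]\le C\big(s_{ij}[I]+w(|I|)\big).\tag{A.7}$$
Lemma 1 gives $s_{ij}[I]\le C\min\{|I|,1\}\le C\sqrt{|I|}$. Substituting (A.5) and (A.7) into (A.4) gives
$$|R_{ij}(I;\hat\Phi_i)|\le Cw(|I|).\tag{A.8}$$

Regard $R_{ij}(\cdot\,;\hat\Phi_i)$ as a signed measure. By (A.7) and $s\le C$, its total variation on any cell in $(0,2L]$ is at most $C/L$. Its total variation on $(2L,\infty)$ is at most
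$$C\operatorname{tail}(\hat\Phi_i)+C\max_ks_{kj}[(L,\infty)]\le C/L.$$
Any bounded interval in $(0,\infty)$ consists of at most one grid interval in $(0,2L]$, at most two partial cells, and a subset of $(2L,\infty)$. Hence (A.8) holds for all such intervals.

**Step 4: inversion.** By Lemma 3, $U=(\hat\Phi-\Phi)*G$ satisfies $|U_{ij}[I]|\le Cw(|I|)$ on all bounded intervals. We have
$$\hat\Psi-\Psi=\hat G*U,\qquad\hat\Phi-\Phi=U*(\delta-\Phi).$$
The first identity and (A.6) bound the error in $\psi_{ij}[I]$ by $Cw(|I|)$. The second bounds the error in $\phi_{ij}[I]$ by $C(1+K_j)w(|I|)$. Substituting (3.2) gives (4.3) and (4.4). $\square$

*Proof of Theorem 2.* Consider vectors of functions $f_k(t)=\int\mathbf 1_I(t)\,\mu_k(dI)$, where each $\mu_k$ is a complex measure on the intervals $(a,b]$ of length at most one. Let $\|f\|$ be the infimum of $\sum_k\|\mu_k\|_{\rm TV}$ over such representations. These vectors form a Banach algebra under entrywise multiplication, because the family of intervals is closed under intersection. The norm dominates both $\sum_k\sup|f_k|$ and $\sum_k\int|f_k|$.

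Define
$$(\Psi^\dagger f)_l(t)=\sum_k\int\psi_{kl}(\tau)f_k(t+\tau)\,d\tau,$$
and define $\hat\Psi^\dagger$ and $\Phi^\dagger$ in the same way. By Lemma 1 and (A.6), these operators have norm at most $C$. Writing $\|\cdot\|_\infty$ for the supremum over streams and times, (4.3) gives
$$\|(\hat\Psi^\dagger-\Psi^\dagger)f\|_\infty\le C\|f\|/\sqrt L.$$

Let $\xi(u)=e^u-1-u$. For $\|f\|\le\varrho$, with $\varrho=\varrho(\kappa)$ small, the equation
$$u=f+\Psi^\dagger(f+\xi(u))$$
has, by contraction, a solution that is analytic in $f$ and satisfies $\|u\|\le C\varrho$. For $f\ge0$, iteration from zero shows that this is the least non-negative bounded solution. The equation is equivalent to the branching equation $u=f+\Phi^\dagger(e^u-1)$. So $u_k(t)$ is the log moment generating functional of a cluster rooted at $(k,t)$. The Poisson exponential formula and $\Lambda=c+(\int\Psi)c$ give
$$\log\mathrm E\exp\Big(\sum_k\int f_k\,dN_k\Big)=\sum_kc_k\int(e^{u_k}-1)=\sum_k\Lambda_k\int(f_k+\xi(u_k)).\tag{A.9}$$

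Define $\hat u$ in the same way for the fitted network. Then
$$\hat u-u=(\hat\Psi^\dagger-\Psi^\dagger)(f+\xi(u))+\hat\Psi^\dagger(\xi(\hat u)-\xi(u)).$$
Use $|\xi(\hat u_k)-\xi(u_k)|\le C(|\hat u_k|+|u_k|)\|\hat u-u\|_\infty$ and $\int\hat\psi_{kl}\le C$ to obtain
$$\|\hat u-u\|_\infty\le C/\sqrt L+C\varrho\|\hat u-u\|_\infty.$$
For small $\varrho$, this gives $\|\hat u-u\|_\infty\le C/\sqrt L$. By (3.3), the right sides of (A.9) for the two networks then differ by at most $C/\sqrt L$.

Take $f_k=\sum_{a:i_a=k}z_a\mathbf 1_{I_a}$ with $|z_a|\le\varrho/r$. Identity (A.9) extends analytically from non-negative $z_a$. Cauchy's estimate for $\partial_{z_1}\cdots\partial_{z_r}$ at zero proves the claim. $\square$

*Proof of Corollary 1.* (a) Choose a polynomial $k$ with $\int_0^1k(u)a(u)\,du=a(0)$ for all polynomials $a$ of degree less than $\sigma$. With $b=L^{-1/(2\sigma+1)}$, use the average
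$$b^{-1}\int_0^bk(u/b)\hat\phi_{ij}(t+u)\,du.$$
The same average of $\phi_{ij}$ is within $C_\sigma b^\sigma$ of $\phi_{ij}(t)$. By integration by parts and (4.4), the two averages differ by at most $C_\sigma(1+K_j)w(b)/b$. Both errors have the stated order.

(b) Combine (4.4) with $\phi_{ij}[(x,\infty)]\le\kappa/x$ at $x=L^{1/3}$.

(c) We have $\sum_ka_{ik}=\sum_k\beta_{ik}\Gamma_{ik}\le\kappa^3$. The identity $\Psi=\Phi+\Phi*\Psi$ and Lemma 1 then give $|\psi_{ij}(t)-a_{ij}|\le Ct$. Apply (4.3) to $(0,L^{-1/3}]$. $\square$

*Proof of Theorem 3.* We use the following form of Fano's inequality [21]. Suppose $M\ge16$ laws each have Kullback–Leibler divergence at most $\frac14\log M$ from a common reference law. Then every rule for choosing among them errs with probability at least $1/2$ under one of them.

In both constructions, each alternative changes one stream that has no outgoing edges. Given the entire paths of the other streams, that stream is Poisson. If its intensity is $\lambda$ under the alternative and $\lambda^0$ under the reference, the divergence of the observed record is at most
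$$\mathrm E\int_0^T\Big(\lambda\log\frac\lambda{\lambda^0}-\lambda+\lambda^0\Big)dt\le\mathrm E\int_0^T\frac{(\lambda-\lambda^0)^2}{\lambda^0}\,dt.\tag{A.10}$$

(a) Put $\ell=\log(dT)$ and $a=\frac1{32}\sqrt{x\ell/T}$. The reference consists of independent unit-rate Poisson streams. For $i\ne1$ and $1\le k\le\lfloor1/a\rfloor$, alternative $(i,k)$ has
$$c_i=1-a,\qquad\phi_{i1}=(a/x)\mathbf 1_{((k-1)x,kx]}.$$
These networks satisfy A1 and A2, with $\Psi=\Phi$ and all $K_j\le1$.

The number of alternatives satisfies $M\ge8d\sqrt{T/\ell}\ge16$, so $\log M\ge\frac12(\ell-\log\ell)\ge\ell/4$. The changed intensity has mean one and variance $a^2/x$. Thus (A.10) is at most $Ta^2/x\le\frac14\log M$. An estimator with error less than $a/2$ on all the intervals would identify the alternative, and the claim follows.

(b) Put $a=\frac14\min\{1,\sqrt{m\log d/T}\}$ and $g=\mathbf 1_{(0,1]}$. In the reference network all background rates equal one. Stream 1 drives each of $m$ relay streams through $g$. Each relay drives each of the remaining $M=d-m-1\ge d/2$ streams through $(a/m)g$.

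Alternative $i$ changes one of those $M$ streams. It removes the relay inputs and sets
$$c_i=1+a,\qquad\phi_{i1}=a\,g*g.$$
All these networks satisfy A1 and A2, with $K_1\le m+1$.

The alternative intensity equals the conditional expectation of the reference intensity given stream 1. Given that stream, the relays are independent Poisson processes, and their unconditional mean rate is two. Hence
$$\mathrm E(\lambda-\lambda^0)^2=2a^2/m.$$
Since $\lambda^0\ge1$, (A.10) is at most $2Ta^2/m\le\frac18\log d\le\frac14\log M$.

Among the $M$ streams, $\phi_{i1}[(0,2]]$ equals $a$ for the changed stream and zero for the others. An error less than $a/2$ would therefore identify the alternative. $\square$

## References

[1] X. Rong and G. N. Nair, "A system-theoretic approach to Hawkes process identification with guaranteed positivity and stability," arXiv:2603.14942, 2026.

[2] A. G. Hawkes, "Point spectra of some mutually exciting point processes," *J. Roy. Statist. Soc. B*, vol. 33, 1971.

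[3] A. G. Hawkes and D. Oakes, "A cluster process representation of a self-exciting process," *J. Appl. Probab.*, vol. 11, 1974.

[4] P. Brémaud and L. Massoulié, "Stability of nonlinear Hawkes processes," *Ann. Probab.*, vol. 24, 1996.

[5] E. Bacry and J.-F. Muzy, "First- and second-order statistics characterization of Hawkes processes and non-parametric estimation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[6] P. Reynaud-Bouret and S. Schbath, "Adaptive estimation for Hawkes processes; application to genome analysis," *Ann. Statist.*, vol. 38, 2010.

[7] S. Donnet, V. Rivoirard and J. Rousseau, "Nonparametric Bayesian estimation for multivariate Hawkes processes," *Ann. Statist.*, vol. 48, 2020.

[8] N. R. Hansen, P. Reynaud-Bouret and V. Rivoirard, "Lasso and probabilistic inequalities for multivariate point processes," *Bernoulli*, vol. 21, 2015.

[9] E. Bacry, M. Bompaire, S. Gaïffas and J.-F. Muzy, "Sparse and low-rank multivariate Hawkes processes," *J. Mach. Learn. Res.*, vol. 21, 2020.

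[10] S. Chen, D. Witten and A. Shojaie, "Nearly assumptionless screening for the mutually-exciting Hawkes process," *Electron. J. Statist.*, vol. 11, 2017.

[11] E. Mossel and A. Sridhar, "Detecting mutual excitations in non-stationary Hawkes processes," arXiv:2601.11717, 2026.

[12] J. Linkerhägner, M. Bortolasi, L. Baldassari, M. V. de Hoop and I. Dokmanić, "On minimal observation time for recovering latent Hawkes networks," arXiv:2605.08400, 2026.

[13] E. Candès and T. Tao, "The Dantzig selector: Statistical estimation when $p$ is much larger than $n$," *Ann. Statist.*, vol. 35, 2007.

[14] F. Han, H. Lu and H. Liu, "A direct estimation of high dimensional stationary vector autoregressions," *J. Mach. Learn. Res.*, vol. 16, 2015.

[15] P. L. Davies and A. Kovac, "Local extremes, runs, strings and multiresolution," *Ann. Statist.*, vol. 29, 2001.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

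[17] M. Slawski and M. Hein, "Non-negative least squares for high-dimensional linear models: Consistency and sparse recovery without regularization," *Electron. J. Statist.*, vol. 7, 2013.

[18] A. Charnes and W. W. Cooper, "Programming with linear fractional functionals," *Naval Res. Logist. Quart.*, vol. 9, 1962.

[19] G. Szegő, *Orthogonal Polynomials*. American Mathematical Society, 1959.

[20] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[21] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
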